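# A short proof of the two-function minimax theorem under η-connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\le g$ be real functions on $X\times Y$, where $X$ is compact and both functions are upper semicontinuous in $x$. Assume that finite intersections of upper level sets of $g$ at a common level are connected or empty. Assume also that any $y,z\in Y$ are joined by a path along which $f(x,\cdot)$ is lower semicontinuous and $g(x,\cdot)\le\max\{g(x,y),f(x,z)\}$, for every $x$. We give a short, self-contained proof of the known inequality $\inf_Y\sup_X f\le\sup_X\inf_Y g$ under these assumptions. It consists of one induction, which starts from the definition of the left side, and one use of compactness.

## 1 Introduction

The use of connectedness in place of convexity in minimax theorems goes back to Wu [14]. It was developed by Terkelsen [13], Joó [6], Geraghty and Lin [4] and König [11], among others. Two-function theorems of this kind were given by Cheng and Lin [2] and Kindler [7]. For Sion's theorem [12], which concerns one function on convex sets, there are elementary proofs by Komiya [10], Kindler [8], and Frenk and Kassay [3].

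This note reproves the main result of [1], Theorem 2.3 there, together with its pointwise version and the accompanying alternatives. The closest earlier arguments are that of [1] and that of Komiya, which Kohsaka has recently written out for Hadamard spaces [9, Lemmas 3.3 and 3.4]. Both first treat two points of $Y$. They assume that two level sets are disjoint, split $[0,1]$ into two parameter sets, and use sequences to show that these are closed. A second argument then passes to finitely many points.

Our simplification lies in the statement chosen for the induction, inequality (1) below. Its initial case is a definition. Its induction hypothesis supplies points that belong to all nearby level sets along a path, so the union of those level sets is connected. Thus there is no separate two-point case, no pair of parameter sets and no sequence argument, and the induction step works at a single level.

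The tools are classical. Induction on intersections of level sets comes from the work cited above. The connectedness of the union is an instance of a familiar principle for multifunctions with connected values (see Hiriart-Urruty [5]), and we prove the instance we need. What we claim is the shorter arrangement of these tools. Our step-by-step comparison is with [1] and with Komiya's argument as presented in [9].

## 2 Minimax theorems along η-paths

Throughout, $X$ is a nonempty topological space, $Y$ is a nonempty set, and $f,g:X\times Y\to\mathbb R$. We consider the following conditions.

**(0)** $f\le g$ on $X\times Y$.

**(i)** For every $y\in Y$, the functions $f(\cdot,y)$ and $g(\cdot,y)$ are upper semicontinuous.

**(ii)** To each pair $y,z\in Y$ is assigned a family $(z_t)_{t\in[0,1]}$ in $Y$, with $z_0=y$ and $z_1=z$, such that
$$g(x,z_t)\le\max\{g(x,y),f(x,z)\}\qquad(x\in X,\ t\in[0,1]).$$

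**(iii)** For each of these families and each $x\in X$, the function $t\mapsto f(x,z_t)$ is lower semicontinuous.

**(iv)** For all $n\ge1$, $y_1,\dots,y_n\in Y$ and $\lambda\in\mathbb R$, the set $\bigcap_{i=1}^n\{x\in X: g(x,y_i)\ge\lambda\}$ is connected or empty.

The hypotheses of [1] give these conditions with $z_t=\eta(y,z,t)$. Of η-connectedness we use only the identities $\eta(y,z,0)=y$ and $\eta(y,z,1)=z$. Since the family is chosen separately for each pair, the pointwise η-connected case is covered as well. Put
$$\beta=\inf_{y\in Y}\sup_{x\in X}f(x,y).$$

We begin with a lemma about finitely many points of $Y$. It does not require compactness.

**Lemma 2.1.** *Assume* (0)–(iv). *For all $n\ge0$ and $y_1,\dots,y_n,z\in Y$,*
$$\sup_{x\in X}\ \min\{g(x,y_1),\dots,g(x,y_n),f(x,z)\}\ \ge\ \beta. \tag{1}$$

**Proof.** For $n=0$ this holds by the definition of $\beta$. Suppose that it holds for some $n$ and all choices of points. Take $y_1,\dots,y_n,y,z\in Y$ and a real $\lambda<\beta$, and let $(z_t)$ be the family joining $y$ to $z$. Set
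$$C=\{x\in X: g(x,y_i)\ge\lambda\text{ for }1\le i\le n\},$$
$$K_t=\{x\in C: g(x,z_t)\ge\lambda\},\qquad B=\{x\in C: f(x,z)\ge\lambda\}.$$
As $z_0=y$ and $\lambda<\beta$ is arbitrary, it suffices to show that $K_0$ meets $B$.

For each $s\in[0,1]$, the induction hypothesis gives a point $x_s\in C$ with $f(x_s,z_s)>\lambda$. By (iii) and (0),
$$x_s\in K_t\quad\text{for all $t$ in a neighbourhood of $s$.} \tag{2}$$
Each $K_t$ is therefore nonempty and, by (iv), lies in a single connected component of $K=\bigcup_tK_t$. By (2), this component is a locally constant function of $t\in[0,1]$, hence constant. So $K$ is connected.

Now $K\subset K_0\cup B$ by (ii), and $B\subset K_1$ by (0), so $K=K_0\cup B$. The sets $K_0$ and $B$ are closed by (i), and they contain $x_0$ and $x_1$ respectively. Since their union is connected, they meet. ∎

**Remark 2.2.** The choice of $x_s$ also settles two points left open by the proof of [1, Lemma 2.1]. Step (γ) there infers from $\liminf_nF(t_n)\ge F(t_0)$ that $F(t_m)\ge F(t_0)$ for some $m$, which can fail, for instance when $F(t)=-|t-t_0|$. The induction step there needs a level set of $f$ to meet an intersection of level sets of $g$, but verifies this only with $g$ in place of $f$. Keeping one copy of $f$ in (1), and choosing $x_s$ strictly above the level, deals with both.

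The main theorem now follows by compactness.

**Theorem 2.3** ([1, Theorems 2.3 and 2.5]). *Let $X$ be compact and assume* (0)–(iv). *Then some $x^*\in X$ satisfies $g(x^*,y)\ge\beta$ for all $y\in Y$. In particular,*
$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\ \le\ \sup_{x\in X}\inf_{y\in Y}g(x,y).$$

**Proof.** We may assume $\beta>-\infty$. The sets $\{x\in X:g(x,y)\ge\lambda\}$, with $y\in Y$ and $\lambda<\beta$, are closed by (i). Any finitely many of them have a common point by (1). By compactness, all of them have a common point $x^*$. ∎

This completes the proof of the main result. The alternative of Farkas type, from which [1] derives it, is now a consequence.

**Theorem 2.4** ([1, Lemma 2.1 and Theorem 2.4]). *Let $X$ be compact and assume* (0)–(iv). *For each $\lambda\in\mathbb R$, at least one of the following holds:*

(a) *some $x\in X$ satisfies $g(x,y)\ge\lambda$ for every $y\in Y$;*

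(b) *some $y\in Y$ satisfies $f(x,y)<\lambda$ for every $x\in X$.*

**Proof.** If (b) fails, then $\beta\ge\lambda$, and the point $x^*$ of Theorem 2.3 satisfies (a). ∎

Finally, we show that the upper semicontinuity of $f$ can be dropped, and that the two-function theorem reduces to its case $f=g$.

**Corollary 2.5.** *Let $X$ be compact and assume* (0)–(iv), *with* (i) *required only for $g$. Then*
$$\inf_{y\in Y}\sup_{x\in X}f(x,y)\ \le\ \inf_{y\in Y}\sup_{x\in X}g(x,y)\ =\ \max_{x\in X}\inf_{y\in Y}g(x,y).$$

**Proof.** Let $m(x)=\inf_{y\in Y}g(x,y)\in[-\infty,\infty)$. Putting $t=1$ in (ii) and taking the infimum over $y$ gives $g(x,z)\le\max\{m(x),f(x,z)\}$. The reverse inequality follows from (0), so
$$g(x,z)=\max\{m(x),f(x,z)\}\qquad(x\in X,\ z\in Y).$$
By (iii), $t\mapsto g(x,z_t)$ is therefore lower semicontinuous. Hence the pair $(g,g)$ satisfies (0)–(iv) with the same families. Theorem 2.3 gives $x^*$ with $m(x^*)\ge\inf_Y\sup_Xg$, while $m(x)\le\inf_Y\sup_Xg$ holds for every $x$. This proves the equality, and the inequality follows from (0). ∎
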